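# Equivariant Sylvester Flows and the Ghost Particle

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Sylvester flow is autoregressive in a basis that may be chosen freely. This paper asks whether that freedom can make the flow equivariant. For every compact group, we classify the equivariant maps whose Jacobian is triangular in some basis, and extend the analysis to block triangular Jacobians. For $n\ge5$ identical particles in space, we then determine exactly how many auxiliary coordinates such layers need to be universal. The number is $n+2$ for triangular Jacobians, and drops to $3$ once $3\times3$ blocks are allowed. With fewer coordinates, a flow of any depth can only rescale the configuration. At the threshold, 19 and 9 layers respectively approximate every invariant density in total variation, for every $n$. Hence one *ghost particle* suffices, where existing equivariant coupling flows add $n$ auxiliary particles.

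## 1 Introduction

Normalizing flows model a density by transforming a Gaussian with invertible layers. When every layer is equivariant, the density is invariant. When every Jacobian is triangular, the likelihood is cheap to evaluate. These two properties are hard to combine, because a triangular map orders the coordinates and a symmetry mixes them.

For identical particles, Köhler et al. (2020) observe that splitting the particles breaks permutation symmetry, whereas splitting the axes breaks rotation symmetry. Midgley et al. (2023) avoid the conflict by adding $3n$ auxiliary coordinates. However, the observation concerns the standard basis. The generalized Sylvester flows of Hoogeboom et al. (2020) are triangular in an *arbitrary* basis. Those authors prove that their convolution exponential retains equivariance, but do not examine this property for their Sylvester flows.

In this paper, we determine which Sylvester flows are equivariant. Using this classification, we find the smallest augmentation that makes them universal for particle systems. The lower bound holds for all bases, all depths and all orthogonal actions of the group on the auxiliary variables. The matching constructions have constant depth.

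## 2 Background

### 2.1 Sylvester Flows

Let $V$ be a Euclidean space of dimension $d$. A *$b$-Sylvester layer* is a smooth diffeomorphism

$$F(x)=x+W^{-1}f(Wx),$$

where $W$ is invertible and the Jacobian of $f$ is block triangular, for a fixed partition into blocks of size at most $b$. Equivalently, all Jacobians $J_F(x)$ preserve one chain of subspaces from $0$ to $V$ whose dimensions increase in steps of at most $b$.

Generalized Sylvester flows are the case where $b=1$ and the diagonal of $J_f$ exceeds $-1$. All our constructions for $b=1$ satisfy this condition. We do not impose the optional upper bound on the diagonal that is used for fixed-point inversion.

### 2.2 Equivariance and Universality

Let a compact Lie group $G$ act orthogonally on $V$. A layer is *equivariant* if $F(gx)=gF(x)$ for all $g\in G$. Neither $W$ nor $f$ has to be equivariant. An *equivariant $b$-Sylvester flow* is a composition of equivariant layers.

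Write $\|\cdot\|$ for total variation distance. A class of flows is *universal* if it can push the standard Gaussian arbitrarily close, in this distance, to every invariant probability density.

We will use one standard fact.

**(T)** If maps converge to a translation in $C^1$ on bounded sets, then their pushforwards of any fixed density converge in total variation.

This follows from the change of variables formula for continuous densities with compact support, and in general by approximation in $L^1$.

## 3 Equivariant Sylvester Flows

Let $\mathcal A$ be the unital algebra generated by the Jacobians of an equivariant layer $F$. Since $J_F(gx)=gJ_F(x)g^{-1}$, the group normalizes $\mathcal A$. Moreover, by the Jordan–Hölder theorem, every simple subquotient of the $\mathcal A$-module $V$ has dimension at most $b$. The next lemma is the argument of Clifford (1937), applied to an algebra.

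**Lemma 1**: Let $G$ normalize a unital algebra $\mathcal A\subseteq\operatorname{End}(V)$, and let $S\subseteq V$ be a simple submodule. Then $\sum_g gS=U_1\oplus\dots\oplus U_m$, where the $U_a$ are submodules that $G$ permutes transitively. Each $U_a$ is a direct sum of copies of one simple module of dimension $\dim S$.

*Proof.* Every $gS$ is a simple submodule. Their sum is therefore semisimple, and we let the $U_a$ be its isotypic components. If $\phi$ is an isomorphism of simple submodules, then so is $g\phi g^{-1}$, because $g$ normalizes $\mathcal A$. Hence $G$ permutes the components. Each contains some $gS$, so the action is transitive. ∎

**Theorem 1**: Let $F$ be an equivariant $b$-Sylvester layer. There is an orthogonal decomposition $V=V_1\oplus\dots\oplus V_k$ into $G$-invariant subspaces, and there are direct sums $V_j=\bigoplus_aU_{j,a}$ whose summands $G$ permutes transitively, such that

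$$F(x)_{j,a}=f_{j,a}(x_{j,a};\,x_{<j}).\tag{1}$$

For each $j$, either $\dim U_{j,a}\le b$, or every $f_{j,a}$ is affine in its first argument. If $b=1$, the affine case has the form

$$f_{j,a}=s_{j,a}(x_{<j})\,x_{j,a}+t_{j,a}(x_{<j}),\qquad s_{j,a}\text{ scalar}.\tag{2}$$

*Proof.* We use induction on $\dim V$, for smooth equivariant maps whose Jacobian algebra has composition factors of dimension at most $b$ on $V$. Choose a simple submodule $S$, and let $V_k=\bigoplus_a U_{k,a}$ be the subspace given by Lemma 1.

All Jacobians preserve $V_k$. Thus the component of $F(x)$ in $V_k^\perp$ depends only on the component $x_{<k}$ of $x$ in $V_k^\perp$. This defines an equivariant map of $V_k^\perp$, whose Jacobians are those induced on $V/V_k$. The induction hypothesis decomposes it.

All Jacobians also preserve each $U_{k,a}$. So $F(x)_{k,a}$ does not depend on $x_{k,a'}$ for $a'\ne a$, which gives (1).

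If $U_{k,a}$ is simple, its dimension is at most $b$. Otherwise it consists of $r\ge2$ copies of a simple module. In the corresponding coordinates $y_1,\dots,y_r$, the Jacobian acts on it as

$$\operatorname{diag}(\beta(x),\dots,\beta(x)).$$

The $l$-th output therefore depends only on $(y_l,x_{<k})$. Differentiating the first output shows that $\beta$ is a function of $(y_1,x_{<k})$. Differentiating the second shows that it is a function of $(y_2,x_{<k})$. Hence $\beta$ depends only on $x_{<k}$, and $f_{k,a}$ is affine. For $b=1$, $\beta$ is a scalar. ∎

Conversely, a diffeomorphism of the form described for $b=1$ is triangular in a basis adapted to the $U_{j,a}$. So an equivariant generalized Sylvester layer is autoregressive over *representations*, and acts on each of them elementwise or by (2).

**Inverting equivariant Sylvester flows**
For $b=1$, equation (1) can be solved in $k$ stages, each consisting of independent scalar equations. The number $k$ is at most the number of irreducible summands of $V$. For $n$ interchangeable nodes with $c$ features this gives $k\le2c$, independently of $n$.

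### 3.1 Steering a Marginal

Our constructions share one strategy. Split $V=\mathcal X\oplus\mathcal B$ into orthogonal invariant subspaces, and use the variable in $\mathcal B$ to steer the variable in $\mathcal X$. In this subsection, assume that $G$ acts freely on an open invariant subset of $\mathcal X$ of full measure.

**Lemma 2**: Set $\kappa=1$ if $\dim\mathcal B\le b$. Otherwise assume that $\mathcal B$ is reducible, and set $\kappa=4$. Let $\rho,\rho'$ be invariant densities on $V$ with $\mathcal X$-marginals $\mu,\mu'$. For every $\varepsilon>0$, some composition $\Phi$ of $\kappa$ equivariant $b$-Sylvester layers, each leaving $x\in\mathcal X$ unchanged, satisfies

$$\|\Phi_*\rho-\rho'\|\le\|\mu-\mu'\|+\varepsilon.$$

*Proof: see Appendix A.*

Say that an invariant density $\mu$ on $\mathcal X$ is *linked* to another one $\mu'$ if the following holds. For every $\varepsilon>0$, there are an invariant density $\rho$ on $V$ with marginal $\mu$ and one equivariant layer $F$ such that the marginal of $F_*\rho$ is within $\varepsilon$ of $\mu'$.

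**Lemma 3**: In the setting of Lemma 2, suppose any two invariant densities on $\mathcal X$ are joined by a chain of $m$ links. Then flows of $m+(m+1)\kappa$ layers are universal on $V$.

*Proof.* Join the Gaussian marginal to the target marginal. Before each link, use Lemma 2 to approximate the joint density that the link requires. After the last link, use it to approximate the target. Pushforwards do not increase total variation, so the finitely many errors add. ∎

The next lemma stores many instructions in one function of one variable. The steering variable will select an instruction by supplying an *address*. Write $h^\delta$ for the coordinatewise rounding of $h$ to the nearest multiple of $\delta$.

**Lemma 4**: Let $(r,h)$ be a random pair in $\mathbb R^n\times\mathbb R^n$. Suppose that $r$ and $r+h$ almost surely have distinct entries in the same order. For every $\varepsilon>0$ and all sufficiently small $\delta$, there exist

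- a measurable real function $\alpha=\alpha(r,h)$ with finitely many values, invariant under simultaneous permutations of $r$ and $h$, and
- an increasing smooth diffeomorphism $\varphi$ of $\mathbb R$, equal to the identity outside a bounded set,

such that, with probability at least $1-\varepsilon$,

$$\varphi(\alpha+y)=\alpha+y+h_i^\delta\qquad\text{for all }i\text{ and }|y-r_i|\le\delta/2.\tag{3}$$

*Proof.* Choose $C,\Delta>0$ so that the following event has probability at least $1-\varepsilon$: all entries of $r$ and $h$ are bounded by $C$, and both $r$ and $r+h$ have $\Delta$-separated entries. Let $\delta<\Delta/8$.

On this event, the unordered set $\{(r_i^\delta,h_i^\delta)\}_i$ takes finitely many values. For each value, the intervals $[r_i^\delta-\delta,r_i^\delta+\delta]$ are disjoint. Their translates by $h_i^\delta$ are disjoint and have the same order.

Give each value an address $\alpha$, and shift its intervals and their translates by $\alpha$. Choose the addresses so far apart that different values occupy disjoint windows. We have now prescribed order-preserving translations on finitely many disjoint closed intervals, with disjoint images. These extend to the required $\varphi$. Off the event, set $\alpha=0$. ∎

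### 3.2 Set Sylvester Flows

The simplest application is to $n\ge2$ interchangeable nodes with one feature each, where there are no channels to split. Let $H=\{h\in\mathbb R^n:\sum_ih_i=0\}$, and let $P$ denote subtraction of the mean over nodes.

**Theorem 2**: Three $S_n$-equivariant generalized Sylvester layers are universal on $\mathbb R^n$, without auxiliary variables.

*Proof.* Take $\mathcal X=H$ and $\mathcal B=\mathbb R\mathbf 1$, so $\kappa=1$. By Lemma 3, it suffices to link any $\mu$ to any $\mu'$.

Draw $X\sim\mu$ and $X'\sim\mu'$ independently, and relabel $X'$ to have the order of $X$. The pair has the invariant density $n!\,\mu(x)\mu'(x')\mathbf 1[\text{same order}]$, with marginals $\mu$ and $\mu'$. Apply Lemma 4 to $r=X$ and $h=X'-X$.

Let $\tau$ be independent and uniform on $[0,\delta/2]$. Then $X+(\alpha+\tau)\mathbf 1$ has an invariant density with marginal $\mu$. Apply $\varphi$ elementwise. By (3), the centred output is $X+Ph^\delta$ with probability at least $1-\varepsilon$.

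Conditionally on $h$, the variable $X$ has a density. By (T) and dominated convergence, the law of $X+Ph^\delta$ tends to that of $X+h=X'$ as $\delta\to0$. ∎

## 4 Particle Sylvester Flows

Consider $n$ identical particles in $\mathbb R^3$. As usual, translations are removed by centring. This leaves

$$\mathcal X=H\otimes\mathbb R^3,\qquad G=S_n\times K,\qquad K=SO(3)\text{ or }O(3).$$

An *augmentation* is any orthogonal representation $\mathcal B$ of $G$, and flows act on $\mathcal X\oplus\mathcal B$. Universality then includes every target of the form $p(x)\,\mathcal N(w;0,I)$ with $p$ invariant. We assume $b<3n-3$, since larger blocks impose no restriction on maps of $\mathcal X$.

**Theorem 3**: Let $n\ge5$. The smallest dimension of an augmentation that makes equivariant $b$-Sylvester flows universal is as follows.

| Block size | Smallest $\dim\mathcal B$ | Attained by | Sufficient number of layers |
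|---|---|---|---|
| $b=1,2$ | $n+2$ | $H\oplus\mathbb R^3$ | 19 |
| $3\le b<3n-3$ | $3$ | $\mathbb R^3$ | 9 |

For every augmentation of smaller dimension, each layer multiplies $x$ by a nonzero scalar.

The following three subsections prove the theorem. Section 3.1 applies here, because $G$ acts freely on configurations whose particles have distinct norms and span $\mathbb R^3$.

### 4.1 Too Few Auxiliary Variables

Let $G_0=A_n\times SO(3)$, where $A_n$ is the alternating group. We need two properties of $\mathcal X$.

**(a)** It is absolutely irreducible under $G_0$. Indeed, $H$ is absolutely irreducible because $A_n$ is 2-transitive, and $\mathbb R^3$ is absolutely irreducible under $SO(3)$.

**(b)** If $G_0$ permutes the nonzero summands of $\mathcal X=U_1\oplus\dots\oplus U_m$, then $m=1$. To see this, note that the connected group $SO(3)$ preserves each summand. Each therefore has dimension at least 3, so $m\le n-1$. The simple group $A_n$ acts trivially on a set of this size. Every summand is thus $G_0$-invariant, and (a) applies.

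**Lemma 5**: Suppose that either

1. $b\le2$ and at least one of $A_n$ and $SO(3)$ acts trivially on $\mathcal B$, or
2. $b<3n-3$ and both act trivially on $\mathcal B$.

Then the $\mathcal X$-component of every equivariant $b$-Sylvester layer $F(x,w)$ is $s(w)x$, for a nonzero scalar $s(w)$.

*Proof.* Let $N$ be a factor of $G_0$ that acts trivially on $\mathcal B$. In case 2, take $N=SO(3)$. Since $N$ fixes no nonzero vector of $\mathcal X$, averaging over $N$ is the projection onto $\mathcal B$. Every $N$-invariant subspace is therefore the sum of its intersections with $\mathcal X$ and $\mathcal B$.

Apply Theorem 1. By (a), one $V_j$ contains $\mathcal X$, and the others lie in $\mathcal B$. Let $w'\in\mathcal B$ collect the components that precede $V_j$.

*The layer is affine on $V_j$.* Each $U_{j,a}$ is $SO(3)$-invariant. In case 1, some $U_{j,a}$ carries a nontrivial action, so its dimension is at least $3>b$. In case 2, we have $\mathcal X=\bigoplus_a(U_{j,a}\cap\mathcal X)$. By (b), some $U_{j,a}$ contains $\mathcal X$, so again its dimension exceeds $b$. Theorem 1 now gives

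$$F_j=\Lambda(w')z+t(w'),$$

where $z$ is the input component in $V_j$.

*The layer is linear on $\mathcal X$.* Since $N$ fixes $w'$, equivariance implies that $N$ fixes $t(w')$ and commutes with $\Lambda(w')$. Thus $t(w')\in\mathcal B$, and $\Lambda(w')$ preserves both $\mathcal X$ and $V_j\cap\mathcal B$. The $\mathcal X$-component of $F$ is consequently $L(w)x$, where

$$L(w)=\Lambda(w')|_{\mathcal X},\qquad L(gw)=gL(w)g^{-1}.$$

The Jacobians of $F$ preserve $V_{>j}$ and $\mathcal X\oplus V_{>j}$, and induce $L(w)$ on the quotient. In particular, $L(w)$ is invertible.

*The linear map is scalar.* In case 2, $L(w)$ commutes with $G_0$, so it is scalar by (a).

In case 1, let $\mathcal L$ be the unital algebra generated by all $L(w)$. It is normalized by $G_0$. We have just identified $\mathcal X$ with a subquotient for the Jacobian algebra, so it has a simple $\mathcal L$-submodule $S$ with $\dim S\le2$. By Lemma 1, (a) and (b), $\mathcal X$ is a direct sum of copies of $S$. Hence $\mathcal L$ acts faithfully and irreducibly on $S$, and is isomorphic to $\mathbb R$, $\mathbb C$ or $M_2(\mathbb R)$.

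The automorphism groups of these real algebras are $1$, $\mathbb Z/2$ and $PGL_2(\mathbb R)$. Their compact subgroups are all solvable. Since $G_0$ is compact and equals its commutator subgroup, it acts trivially on $\mathcal L$ by conjugation. By (a), $\mathcal L$ consists of scalars. ∎

**Counting dimensions**
For $n\ge5$, every irreducible representation of $S_n$ other than the trivial and sign representations has dimension at least $n-1$ (see Rasala, 1977). Every nontrivial irreducible representation of $SO(3)$ has dimension at least 3. All of these are of real type, so the real irreducible representations of $S_n\times SO(3)$ are their tensor products.

If both $A_n$ and $SO(3)$ act nontrivially on $\mathcal B$, it follows that

$$\dim\mathcal B\ge\min\{3(n-1),\ (n-1)+3\}=n+2.$$

If $\dim\mathcal B\le2$, both act trivially. Thus Lemma 5 applies whenever $\dim\mathcal B$ is below the value in Theorem 3.

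Every flow then conserves the line through $x$, which is uniformly distributed under the Gaussian. An invariant density for which this line is not uniform is not even a weak limit of the model's $x$-marginals. Such densities exist, for instance those concentrated near collinear configurations. This proves the lower bounds.

**Remark 1:** Inserting equivariant linear layers, such as equivariant graph convolution exponentials, does not help. They act on $\mathcal X$ by scalars, since $\mathcal B$ contains no copy of $\mathcal X$. Also, Lemma 5 does not restrict $\dim\mathcal B$. For $b\le2$, no number of scalar features per particle is enough, and neither is any number of global vectors.

### 4.2 Triangular Layers

Take $\mathcal B=H\oplus\mathbb R^3$, which consists of one centred scalar per particle and one global vector. It is reducible, so $\kappa=4$. Consider the layer

$$(x,h,v)\mapsto(x+h\otimes v,\ h,\ v).\tag{4}$$

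It is equivariant, and its Jacobian is triangular with unit diagonal.

Draw $X\sim\mu$, $X'\sim\mu'$ and three standard Gaussian vectors $v_1,v_2,v_3$, all independently. Almost surely the $v_l$ form a basis, so there are unique $h_l\in H$ with

$$X'-X=\sum_{l=1}^3h_l\otimes v_l.$$

The variables $X,h_1,h_2,h_3,v_1,v_2,v_3$ have an invariant joint density. Put $X_0=X$ and $X_l=X_{l-1}+h_l\otimes v_l$. Each triple $(X_{l-1},h_l,v_l)$ has an invariant density, and (4) sends it to $(X_l,h_l,v_l)$.

Since $X_3=X'$, this is a chain of three links. Lemma 3 gives universality with $3+4\cdot4=19$ layers.

### 4.3 The Ghost Particle

Now let $b\ge3$ and $\mathcal B=\mathbb R^3$, so $\kappa=1$. We regard $v\in\mathcal B$ as the position of a ghost particle. The basis change $W$ measures positions from the ghost:

$$y_i=x_i-v.$$

Its inverse is $x=Py$, $v=-\frac1n\sum_iy_i$. A *radial layer* applies

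$$y_i\mapsto\varphi(|y_i|)\frac{y_i}{|y_i|}\tag{5}$$

and changes the basis back. Here $\varphi$ is an increasing diffeomorphism of $[0,\infty)$ that equals the identity near $0$. This is an equivariant 3-Sylvester layer, with

$$\log\det J=\sum_{i=1}^n\left(\log\varphi'(|y_i|)+2\log\frac{\varphi(|y_i|)}{|y_i|}\right).$$

When the ghost is far away, its direction selects an axis and its distance serves as an address. Write $X\cdot u$ for the vector with entries $X_i\cdot u$.

**Lemma 6**: Let $(X,h,u)$ have an invariant density on $\mathcal X\times H\times S^2$. Suppose that $X\cdot u$ and $X\cdot u+h$ almost surely have distinct entries in the same order. Then the law of $X$ is linked to that of $X+h\otimes u$ by radial layers.

*Proof.* Apply Lemma 4 with $r=X\cdot u$. The resulting address is $G$-invariant. Let $\tau$ be independent and uniform on $[0,\delta/4]$. For large $R$, set

$$v=-(R+\alpha+\tau)u,\qquad \varphi_R(t)=R+\varphi(t-R).$$

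The law of $(X,v)$ is invariant. It has a density, because $(X,u,\tau)$ has one and $\alpha$ takes finitely many values.

Uniformly for bounded $X$, we have

$$|y_i|=R+\alpha+\tau+X_i\cdot u+O(1/R).$$

Use $\varphi_R$ in (5). By (3), for large $R$ the output configuration is, with probability at least $1-2\varepsilon$,

$$\Theta_R(X)=X+P\left(h_i^\delta\,\frac{y_i}{|y_i|}\right)_{i=1}^n.$$

Condition on $(h,u,\tau,\alpha)$. Then $X$ still has a density, which does not depend on $R$. The map $\Theta_R$ converges to translation by $Ph^\delta\otimes u$, in $C^1$ on bounded sets. By (T) and dominated convergence, the law of $\Theta_R(X)$ tends to that of $X+Ph^\delta\otimes u$.

Applying (T) again, conditionally on $(h,u)$, this law tends to that of $X+h\otimes u$ as $\delta\to0$. It remains to choose $\varepsilon$, then $\delta$, and finally $R$. ∎

**Four moves suffice**
Each move in Lemma 6 must preserve the order of the particles along its axis. To meet this condition, we stretch the configuration into a long needle, adjust it along two other axes, and contract it again.

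Draw $X\sim\mu$, $X'\sim\mu'$ and uniform $u_1,u_2,u_3\in S^2$, all independently. Relabel $X'$ so that $X'\cdot u_1$ has the order of $X\cdot u_1$. As in Theorem 2, the joint law has an invariant density and the marginals are unchanged. Write

$$X'-X=a\otimes u_1+h_2\otimes u_2+h_3\otimes u_3.$$

Let $e\in H$ be the centred vector of ranks of $X\cdot u_1$. Let $\xi$ be an independent standard Gaussian in $H$. For a positive integer $\lambda$, define

$$h_1=\lambda e+\xi,\qquad h_4=a-h_1,\qquad u_4=u_1.$$

Put $X_0=X$ and $X_l=X_{l-1}+h_l\otimes u_l$, so that $X_4=X'$. For $l,m\in\{1,2,3\}$,

$$X_l\cdot u_m=\lambda(u_1\cdot u_m)\,e+\text{terms independent of }\lambda.$$

Almost surely $u_1\cdot u_m\ne0$. Hence, for large $\lambda$, the configurations $X_1,X_2,X_3$ share a strict order along each $u_m$. Along $u_1$, it is also the order of $X_0$ and $X_4$. Choose the least $\lambda$ with these properties. This is a measurable invariant function of the sampled variables.

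Since $\lambda e$ takes countably many values, $(X,X',h_1,u_1,u_2,u_3)$ has a density. For fixed axes, the passage from $(X,X',h_1)$ to $(X_{l-1},h_1,h_2,h_3,h_4)$ is an invertible linear map. Therefore each $(X_{l-1},h_l,u_l)$ has an invariant density.

Lemma 6 applies to all four moves. By Lemma 3, four radial layers and five updates of the ghost are universal. This completes the proof of Theorem 3. ∎

**Remark 2:** One ghost also suffices for several species, where $S_n$ is replaced by a subgroup. Only the relabelling of $X'$ used the full group. To avoid it, draw a second triple of axes $u'_l$. Draw an intermediate Gaussian configuration, conditioned to have the order of $X$ along $u_1$ and the order of $X'$ along $u'_1$. Applying the four moves twice gives eight links, and hence 17 layers.

## 5 Related Work

Sylvester flows were introduced by van den Berg et al. (2018) and extended to arbitrary bases and autoregressive functions by Hoogeboom et al. (2020). Bose et al. (2021) construct equivariant coupling and autoregressive layers on sums of permutation representations, and note that a coupling requires a reducible representation. Theorem 1 gives the necessary form of such layers in every basis.

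For particles, Köhler et al. (2020) and Garcia Satorras et al. (2021) use continuous flows. The closest work to ours is Midgley et al. (2023), whose coupling flows have $3\times3$ blocks and at least $3n$ auxiliary coordinates. Their exchange of centres of mass is related to our basis change, and one of their variants uses radial maps about a separate origin for each particle. Theorem 3 reduces the augmentation to three coordinates, proves universality, and shows that no further reduction is possible. Radial layers also appear in Rezende and Mohamed (2015), augmented flows in Huang et al. (2020), and a global auxiliary vector for sets in Rasul et al. (2019).

Without symmetry constraints, universality has been studied by Teshima et al. (2020) and, in total variation, by Álvarez-López et al. (2026). Koehler et al. (2021) obtain constant depth in Wasserstein distance by encoding some coordinates in others. Lemma 4 and the couplings in Appendix A use the same broad idea.

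## 6 Conclusion

We classified equivariant Sylvester flows and found the exact augmentation that they need for identical particles. Triangular layers need $n+2$ auxiliary coordinates. Layers with $3\times3$ blocks need one ghost particle. In both cases a constant depth is sufficient.

These results concern expressivity. The layers contain arbitrary smooth functions, and we give no bounds on their conditioning or cost of training. We do not claim that the layer counts are minimal. The lower bounds apply to block triangular Jacobians in a linear basis, and leave other ways of computing determinants open.

## Broader Impact

This work is theoretical. It may guide the design of samplers for molecular systems, and it identifies architectures that cannot learn molecular shapes. Any resulting model would need empirical validation.

## References

- Álvarez-López, A., Cheng, J., Zhang, L., and Li, Q. (2026). Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207.
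- Bose, A. J., Brubaker, M., and Kobyzev, I. (2021). Equivariant finite normalizing flows. arXiv:2110.08649.
- Bredon, G. E. (1972). *Introduction to Compact Transformation Groups*. Academic Press.
- Clifford, A. H. (1937). Representations induced in an invariant subgroup. *Annals of Mathematics*, 38.
- Garcia Satorras, V., Hoogeboom, E., Fuchs, F. B., Posner, I., and Welling, M. (2021). E(n) equivariant normalizing flows. *NeurIPS*.
- Hoogeboom, E., Garcia Satorras, V., Tomczak, J. M., and Welling, M. (2020). The convolution exponential and generalized Sylvester flows. *NeurIPS*.
- Huang, C.-W., Dinh, L., and Courville, A. (2020). Augmented normalizing flows. arXiv preprint.
- Koehler, F., Mehta, V., and Risteski, A. (2021). Representational aspects of depth and conditioning in normalizing flows. *ICML*.
- Köhler, J., Klein, L., and Noé, F. (2020). Equivariant flows: exact likelihood generative learning for symmetric densities. *ICML*.
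- Midgley, L. I., Stimper, V., Antorán, J., Mathieu, E., Schölkopf, B., and Hernández-Lobato, J. M. (2023). SE(3) equivariant augmented coupling flows. *NeurIPS*.
- Rasala, R. (1977). On the minimal degrees of characters of $S_n$. *Journal of Algebra*, 45.
- Rasul, K., Schuster, I., Vollgraf, R., and Bergmann, U. (2019). Set flow: a permutation invariant normalizing flow. arXiv:1909.02775.
- Rezende, D. J. and Mohamed, S. (2015). Variational inference with normalizing flows. *ICML*.
- Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23.
- Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M., and Sugiyama, M. (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*.
- van den Berg, R., Hasenclever, L., Tomczak, J. M., and Welling, M. (2018). Sylvester normalizing flows for variational inference. *UAI*.

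## A Details for Steering a Marginal

We prove Lemma 2 in two steps. First we transport densities on $\mathcal B$ without regard to symmetry. Then we assemble these maps into equivariant layers.

**Transport on $\mathcal B$**
Let $\pi,\pi'$ be any densities on $\mathcal B$. We construct $\kappa$ maps whose composition sends $\pi$ arbitrarily close to $\pi'$.

For $\kappa=1$, approximate both densities by finite Gaussian mixtures. The Knothe–Rosenblatt map between the mixtures is a smooth increasing triangular diffeomorphism (Rosenblatt, 1952).

For $\kappa=4$, write $\mathcal B=\mathcal B_1\oplus\mathcal B_2$ with nonzero invariant summands, and let $p=\dim\mathcal B_1$. We use couplings

$$w_1\mapsto s(w_2)w_1+t(w_2),\qquad s>0\text{ scalar},\tag{6}$$

and those with the indices exchanged. The smooth functions $s$ and $t$ can take prescribed constant values on finitely many disjoint compact sets.

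Approximate $\pi$ by a finite mixture, with weights $m_i$, of uniform densities on distinct boxes $C_i\times D_i$. Take the factors to be slightly shrunk closed grid cubes, so that any two in the same space are equal or disjoint. One coupling (6), with $s=1$ and $t$ constant on each $D_i$, makes all first factors pairwise disjoint.

For large $M$, cut the $i$-th first factor into $\lfloor(Mm_i)^{1/p}\rfloor^p$ equal cubes, and shrink these slightly. Up to arbitrarily small error, the density is now an equally weighted mixture on $(1-o(1))M$ boxes $C\times D$, with pairwise disjoint $C$.

Treat $\pi'$ in the same way with the indices exchanged. This gives boxes $C'\times D'$ with pairwise disjoint $D'$. Discard $o(M)$ boxes so that the counts agree, and match the remaining ones.

A second coupling, with coefficients constant on each $C$, sends $C\times D$ to $C\times D'$. A third, with coefficients constant on each $D'$, sends this to $C'\times D'$. The fourth inverts the coupling that was applied to $\pi'$.

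**Making the maps equivariant**
Convolve $\rho$ and $\rho'$ with a narrow isotropic Gaussian. This changes them arbitrarily little, retains invariance, and makes them and their marginals smooth and positive. By Scheffé's lemma, their conditional densities on $\mathcal B$ then depend continuously on $x$ in total variation.

Let $\mathcal X^\circ$ be the open set on which $G$ acts freely. A free smooth action of a compact Lie group defines a principal bundle (Bredon, 1972), so $\mathcal X^\circ\to\mathcal X^\circ/G$ has smooth local sections.

Fix $\eta>0$. Every point of the quotient has a neighbourhood with a section $\sigma$ along which both conditional densities vary by less than $\eta$. By inner regularity, there are finitely many disjoint compact sets, each inside such a neighbourhood, that carry all but $\eta$ of the mass of $\mu$. Surround them by disjoint open sets $O_i$ inside those neighbourhoods, with sections $\sigma_i$. Choose smooth cutoffs $\chi_i:O_i\to[0,1]$ with compact support that equal 1 on the compact sets.

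At one point of each section, the first step gives maps $T_{i,1},\dots,T_{i,\kappa}$ that transport one conditional density to within $\eta$ of the other. For $x=g\sigma_i(q)$, define the $l$-th layer by

$$(x,w)\mapsto\Big(x,\ (1-\chi_i(q))\,w+\chi_i(q)\,g\,T_{i,l}(g^{-1}w)\Big).$$

Elsewhere, let it be the identity. The pair $(g,q)$ is unique and depends smoothly on $x$, so the layer is smooth and equivariant.

For $\kappa=1$, a convex combination of the identity and an increasing triangular diffeomorphism is again such a diffeomorphism. The layer is therefore a diffeomorphism with one nontrivial diagonal block, of size $\dim\mathcal B\le b$. For $\kappa=4$, the form (6) is preserved by conjugation with $g$ and by convex combination with the identity. These layers are triangular with positive diagonal.

Let $\Phi_x$ be the composed map on the fibre over $x$. Where some $\chi_i$ equals 1, it transports the conditional densities with error at most $3\eta$. The remaining set has mass at most $\eta$. Hence

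$$\|\Phi_*\rho-\rho'\|\le\|\mu-\mu'\|+\int\big\|(\Phi_x)_*\rho(\cdot\mid x)-\rho'(\cdot\mid x)\big\|\,\mu(x)\,dx\le\|\mu-\mu'\|+4\eta.$$

Taking $\eta$ and the smoothing error sufficiently small proves Lemma 2. ∎
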